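# Optimal Learning of Nonexpansive Dynamics at a Given Observer Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-step prediction of an unknown, partially observed, nonexpansive system in $\mathbb R^d$. Dogariu, Brahmbhatt and Hazan bound the total squared loss, for unit amplitude, by order $\gamma^{-1}\log^3(Q_\star T/\gamma)+\rho^{-1}\log Q_\star$. Here $Q_\star$ is the condition number of the best linear observer, $\gamma$ is the stability margin of its complex poles, and $\rho$ is the spectral gap of its real poles. We prove the bound $O((d+\log Q_\star)/\gamma)$, which depends on neither the horizon nor the gap. It is attained by a polynomial-time algorithm with no tuning parameters, and adversarial observation noise costs only an absolute constant times its energy. We prove a matching lower bound in all but very low dimensions. The lower bound also shows that the constant in the earlier result cannot be independent of $d$.

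## 1 Introduction

Suppose a hidden state evolves, and is measured, according to

$$x_{t+1}=f(x_t),\qquad y_t=h(x_t).\tag{1}$$

A learner who knows none of $f,h,x_0$ must forecast each measurement from the earlier ones. A basic question is which property of the system governs the total error.

Dogariu et al. (2025) proposed an answer for nonexpansive systems. They linearize (1) by discretizing the state space. They then define $Q_\star$ as the limiting condition number of the best Luenberger observer whose poles lie in $[0,1-\rho]\cup\{1\}\cup\mathbb D_{1-\gamma}$. For states and signals bounded by $R$, their Theorem 4.1 states that Observation Spectral Filtering (OSF), tuned with $Q_\star,\gamma,T$, has total squared loss

$$O\left(R^2\frac{\log_+(RQ_\star T/\gamma)^3}{\gamma}+R^2\frac{\log_+Q_\star}{\rho}\right).\tag{2}$$

They leave open the removal of the gap $\rho$ and the treatment of adversarial disturbances in nonlinear systems.

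**Prediction without a regret term.** The bound (2) comes from finding a good filter and paying the regret of online least squares against it. That regret grows with $T$ even when the filter is perfect. We instead regress on the entire past. The shift structure of this regression bounds the online loss by a constant multiple of a regularized offline loss, with no additive regret. The observer is needed only to show that the Hankel matrices of the signal have low approximate rank.

**Our contributions.**

1. **A horizon-free and gap-free guarantee.** Under the hypotheses of (2), our algorithm has loss $O(R^2(d+\log Q_\star)/\gamma)$. Real poles may lie anywhere in $[-1,1]$. The algorithm is given none of $R,d,Q_\star,\gamma,T$.

2. **A matching lower bound.** The rate is optimal up to an absolute constant once $d$ exceeds a multiple of $\log_+(\gamma^{-1}\log_+Q_\star)$. In particular the term $d/\gamma$ is necessary, so (2) can hold only with a constant that depends on $d$.

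3. **Robustness.** Observation noise adds an absolute constant times its energy. State disturbances are amplified by a factor that is polylogarithmic in $Q_\star$.

4. **Infinite complexity.** The total loss remains bounded even if the complexity of the $\epsilon$-discretization diverges like $\exp(\epsilon^{-1/4})$.

## 2 Related Work

### 2.1 Learning in Nonlinear Systems

**Spectral filtering.** The setting, the discretization and the quantity $Q_\star$ are due to Dogariu et al. (2025). To our knowledge, (2) is the strongest bound previously stated in these terms. Galanti et al. (2026) distill OSF into a recurrent linear model. Their average error includes a term $\widetilde O(Q_\star^2/\sqrt T)$, for a variant of $Q_\star$.

**Koopman methods.** Koltai and Kunde (2023) study least-squares filters for nonlinear time series, and ask when prediction becomes exact as the number of lags grows. Our bounds concern the cumulative online loss along a single trajectory.

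### 2.2 Learning in Linear Systems

**Online prediction.** Spectral filtering originates with Hazan et al. (2017). Marsden and Hazan (2026) obtain loss $O(\delta^{-4}\log^2T)$ when the spectrum avoids a wedge of angle $\delta$. Ran-Milo et al. (2026) obtain $O(k^2\log^3k\log^3T)$ with $k$ hard modes. Pai and Zheng (2026) prove logarithmic regret against stabilizing Luenberger predictors. All these bounds grow with $T$. This line of work also treats control inputs, which we do not.

**Tools we borrow.** The recursion in Lemma C.1 is a growing-order form of the fast least-squares recursions of Cioffi and Kailath (1984). It is also closely related to the $SU(2)$ nonlinear Fourier transform (Alexis et al., 2023). Zhdanov and Vovk (2009) give the exact ridge identity for general features. Small-norm filters for signals with shift-invariant structure are central to Harchaoui et al. (2018) and Ostrovskii (2024). The approximation of monomials in Lemma B.3 is due to Newman and Rivlin (1976), and we use the random-walk proof in Sachdeva and Vishnoi (2014).

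## 3 Setting

Let $B$ be the closed Euclidean ball of radius $R$ about the origin of $\mathbb R^d$. As in (2), measurements are scalar.

**Assumption 3.1 (Nonlinear data generator).** The signal is generated by (1), where:

- (i) $\|x_t\|\le R$ and $|y_t|\le R$ for $t\le T$;
- (ii) $f:B\to\mathbb R^d$ and $h:B\to\mathbb R$ are $1$-Lipschitz.

In round $t\ge1$ the learner predicts $\hat y_t$ and then sees $o_t=y_t+\xi_t$. The noise $\xi_t$ is arbitrary, and we write $\|\xi\|^2=\sum_{t\le T}\xi_t^2$. The setting of (2) is $\xi=0$.

### 3.1 Notation

We write $\log_+x=1+\max(0,\log x)$, $(x)_+=\max(x,0)$, $\mathbb D_r=\{z\in\mathbb C:|z|\le r\}$, and

$$\Sigma_\gamma=[-1,1]\cup\mathbb D_{1-\gamma}.$$

The symbols $\lesssim,\gtrsim$ hide absolute constants only. Observations with index at most $0$ are zero. For an operator $G$ on a Euclidean space, $\kappa_{\rm diag}(G)$ is the least condition number of a complex matrix that diagonalizes it, or $\infty$ if there is none.

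### 3.2 The Luenberger Program

**Definition 3.2 (Dogariu et al., 2025).** For each $\epsilon\in(0,R]$ fix an $\epsilon$-net $S_\epsilon\subset B$ with $|S_\epsilon|\le(3R/\epsilon)^d$. For $x\in S_\epsilon$, let $F_\epsilon(x)$ be a point of $S_\epsilon$ nearest to $f(x)$. Give $S_\epsilon$ the uniform probability measure, and put

$$V_\epsilon=\operatorname{span}\{h\circ F_\epsilon^j:j\ge0\}\subset L^2(S_\epsilon).$$

For $\Sigma\subset\mathbb C$, let $Q_\star(\epsilon,\Sigma)$ be the infimum of $\kappa_{\rm diag}(G)$ over operators on $V_\epsilon$ of the form

$$Gv=v\circ F_\epsilon-\ell(v)\,h,\qquad \ell\in V_\epsilon^*,$$

whose spectrum lies in $\Sigma$.

This is the original program in transposed form. The space $V_\epsilon$ is the observable subspace of their Markov chain $(A',C')$, and $G$ is the adjoint of $A'-LC'$ on it. Our cardinality condition includes their nets, which have at most $(2R/\epsilon)^d$ points.

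## 4 Algorithm and Main Result

For $\lambda>0$, consider the ridge autoregression

$$\mathcal L_t(\lambda)=\min_{\theta\in\ell^2}\left\{\sum_{s=1}^t\Big(o_s-\sum_{i\ge1}\theta_io_{s-i}\Big)^2+\lambda\|\theta\|^2\right\}.\tag{3}$$

The minimizer is supported on the first $t-1$ coordinates. Our algorithm keeps the regularization parameter at least as large as this objective.

> **Algorithm 1: Self-Tuned Full Autoregression**
>
> 1. Predict $0$ until a nonzero observation $o_{t_0}$ has been seen. Set $\lambda\leftarrow o_{t_0}^2$.
> 2. For $t=t_0+1,t_0+2,\dots$:
>    - While $\mathcal L_{t-1}(\lambda)>\lambda$, set $\lambda\leftarrow2\lambda$.
>    - Let $\theta$ attain $\mathcal L_{t-1}(\lambda)$.
>    - Predict $\hat y_t=\sum_i\theta_io_{t-i}$ and observe $o_t$.

**Theorem 4.1 (Nonlinear).** *Suppose Assumption 3.1 holds. Fix $\gamma\in(0,1)$ and let $Q_\star=\liminf_{\epsilon\downarrow0}Q_\star(\epsilon,\Sigma_\gamma)$. Then Algorithm 1 satisfies*

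$$\sum_{t=1}^T(\hat y_t-o_t)^2\ \lesssim\ R^2\min\left\{T,\ \frac{d+\log Q_\star}{\gamma}\right\}+\|\xi\|^2 .$$

*The same bound holds for $\sum_{t\le T}(\hat y_t-y_t)^2$.*

*Remark 4.2.* This $Q_\star$ is at most the one in (2), for every $\rho$. The algorithm has no parameters, so the bound holds for all $\gamma$ and all choices of nets at once.

*Remark 4.3.* By Lemma C.1, round $t$ takes $O(t)$ arithmetic operations, plus $O(t^2)$ for each doubling. There are at most $1+\log_2(\sum_{t\le T}o_t^2/o_{t_0}^2)$ doublings in total.

Call the nets *equidistributed* if their uniform measures converge weakly to the uniform measure on $B$. Rescaled periodic nets have this property (Appendix E).

**Theorem 4.4 (Lower bound).** *There is an absolute constant $K$ such that the following holds. Let $0<\gamma\le1/2$, $Q\ge2$ and $d\ge K\log_+(\gamma^{-1}\log_+Q)$, and fix equidistributed nets. For every $T\ge1$, $E\ge0$ and possibly randomized learner, there are a system satisfying Assumption 3.1 at all times and noise with $\|\xi\|^2=E$ such that*

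$$\limsup_{\epsilon\downarrow0}Q_\star(\epsilon,\mathbb D_{1-\gamma})\le Q
\quad\text{and}\quad
\mathbb E\sum_{t=1}^T(\hat y_t-o_t)^2\gtrsim R^2\min\left\{T,\frac{d+\log Q}{\gamma}\right\}+E .$$

**Corollary 4.5 (Minimax rate).** *Under the conditions of Theorem 4.4, the noiseless minimax loss over systems with $Q_\star\le Q$ is*

$$\Theta\left(R^2\min\left\{T,\frac{d+\log Q}{\gamma}\right\}\right).$$

*This holds for the $Q_\star$ of Theorem 4.1, and for that of (2) with any $\rho$.*

The same algorithm covers two situations that (2) does not.

**Theorem 4.6 (Diverging complexity).** *Suppose Assumption 3.1 holds, $f(B)\subset B$, and $\log Q_\star(\epsilon,\Sigma_\gamma)\le\Lambda(R/\epsilon)^{1/4}$ for all $\epsilon\in(0,R]$. Then*

$$\sum_{t=1}^T(\hat y_t-o_t)^2\lesssim R^2\left(\frac d\gamma+\Big(\frac\Lambda\gamma\Big)^{4/3}\right)+\|\xi\|^2 .$$

**Theorem 4.7 (Disturbances).** *In Theorem 4.1, let the state evolve by $x_{t+1}=f(x_t)+w_t$, where the $w_t$ are arbitrary subject to Assumption 3.1(i). Suppose $Q_\star<\infty$ and put $m_\star=\gamma^{-1}(d+\log Q_\star)\log_+^3T$. Then*

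$$\sum_{t=1}^T(\hat y_t-o_t)^2\lesssim m_\star R^2+m_\star^2\sum_{t<T}\|w_t\|^2+\|\xi\|^2 .$$

## 5 Proof Overview

The proof of Theorem 4.1 has three steps, carried out in Appendices B and C.

1. **Observers give low rank.** If a well-conditioned observer exists, the functions $h\circ F_\epsilon^j$ with $j\le N$ lie close to a small subspace of $L^2(S_\epsilon)$. Nonexpansiveness lets us recover their values on the orbit by local averaging. Hence the $N\times N$ Hankel matrix of the signal is close to rank $n^{1/4}N^{3/4}$, where $n$ is of order $(d+\log Q_\star)/\gamma$.

2. **Low rank gives a small determinant.** The quantity $1+\mathcal L_t(\lambda)/\lambda$ is a ratio of consecutive determinants built from the triangular Toeplitz matrix of the signal. Doubling that matrix produces two copies of it and one Hankel block. The contributions of these blocks, per unit time, form a geometric series over dyadic scales. This is why no $\log T$ appears.

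3. **A small determinant gives small online loss.** If $\mathcal L_T(\mu)\le\mu$ for some $\mu$, an exact identity shows that Algorithm 1 loses at most $4\mu$.

## 6 Discussion

**Why the dimension appears.** The quantity $Q_\star$ is defined by an $L^2$ norm over the whole ball, whereas the loss is incurred on one orbit. That orbit can stay for a long time in a cap of relative volume $e^{-cd}$, which the norm barely detects. Our lower bound places random signs in such a cap.

**Comparison with (2).** Take $R=1$, $\rho=\gamma=1/2$, $Q=2$ and $T=d$. With an absolute constant, (2) would give loss $O(\log^3d)$ for a single tuning of OSF. Theorem 4.4 gives $\Omega(d)$ for every learner. The discrepancy can be traced to the estimate of $\kappa(\bar H)$ in the proof of (2). There a factor $(1+\|C'\|)^2$ is dropped, although $\|C'\|$ can grow like $|S_\epsilon|^{1/2}$.

The term $d/\gamma$ therefore gives up nothing. Let $R=1$, $\gamma\le1/2$ and $Q\ge2$. Below the dimension threshold of Theorem 4.4, our bound is at most a constant times the expression in (2). Above it, no valid bound can improve on ours by more than a constant. A dimension-free bound does hold when the norms of the linear realization are controlled (Theorem A.1).

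**Costs.** Algorithm 1 maintains $t$ coefficients in round $t$, whereas OSF learns polylogarithmically many. Our absolute constants are large, and we have not optimized them.

## 7 Conclusions and Future Work

Outside very low dimensions, the cost of learning at observer complexity $Q_\star$ is of order $(d+\log Q_\star)/\gamma$, regardless of slow real modes. Our lower bound does not cover dimensions below its threshold, and we do not claim that Theorems 4.6 and 4.7 are sharp. It would be useful to attain the optimal rate with bounded memory, and to extend it to controlled systems and multi-step rollouts.

## A Linear Dynamical Systems

For $Q\ge1$ and $M\ge R$, call a scalar-output system $(A,C,x_0)$ of any finite dimension *$(Q,M)$-regular* if:

- some gain $L$ makes $A-LC$ have spectrum in $\Sigma_\gamma$ and $\kappa_{\rm diag}(A-LC)\le Q$;
- $\|CA^i\|\,\|A^jx_0\|\le M$ for all $i,j\ge0$.

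The linear theorem of Dogariu et al. has $\|A\|\le1$. In that case the second condition reduces to $\|C\|\|x_0\|\le M$.

**Theorem A.1 (Linear).** *Suppose $|y_t|\le R$ for all $t\ge1$. Suppose $(y_t)$ is the output $CA^tx_0$ of a $(Q,M)$-regular system, or a pointwise limit of such outputs. Then Algorithm 1 satisfies*

$$\sum_{t=1}^T(\hat y_t-o_t)^2\lesssim R^2\,\frac{\log_+(QM/R)}\gamma+\|\xi\|^2 .$$

## B Analysis

### B.1 Compressible Sequences

**Definition B.1.** Let $n\ge1$ be an integer. A sequence $(y_t)_{t\ge1}$ with $|y_t|\le M$ is *$(n,M)$-compressible* if the following holds for every integer $k\ge0$, with $N=2^kn$. The Hankel matrix $H_N=(y_{i+j})_{1\le i,j\le N}$ is entrywise within $2^{-k}M$ of a matrix of rank at most $2^{3k/4}n$.

**Lemma B.2.** *If $(y_t)$ is $(n,M)$-compressible, then for every $T$ Algorithm 1 satisfies*

$$\sum_{t\le T}(\hat y_t-o_t)^2\lesssim nM^2+\|\xi\|^2.$$

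*On any sequence, its loss is at most $4\sum_{t\le T}o_t^2$.*

The proof is in Appendix C. Our rank bounds will be multiples of

$$\mathsf r(s,N)=\frac s\gamma+\sqrt{N(s+\log N)}.$$

Let $N=2^kn$ and $c>0$. Since $\log N\le\sqrt N$,

$$n\ge1/c\ \text{ and }\ s\le c\gamma n2^{k/2}
\quad\Longrightarrow\quad
\mathsf r(s,N)\le\Big(c+\sqrt{c+\sqrt c}\Big)2^{3k/4}n.\tag{4}$$

A small enough absolute constant $c$ thus absorbs any absolute constant multiplying $\mathsf r$.

### B.2 Linear Case

**Lemma B.3.** *Let $G$ act on a real Euclidean space, with spectrum in $\Sigma_\gamma$ and $\kappa_{\rm diag}(G)\le Q$. Let $v_1,\dots,v_N$ have norm at most $M$, and suppose $v_{j+1}=Gv_j+u_jb$ for one vector $b$ and scalars $u_j$. For every $\eta\in(0,1]$, all the $v_j$ lie within $\eta M$ of a subspace of dimension $\lesssim\mathsf r(\log_+(Q/\eta),N)$.*

*Proof.* Every function $\varphi$ on the spectrum satisfies $\|\varphi(G)\|\le Q\max|\varphi|$. In particular $\|u_jb\|\le2QM$. For $0\le m<j$,

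$$v_j=G^mv_{j-m}+\sum_{i=0}^{m-1}u_{j-1-i}G^ib.\tag{5}$$

Let $P$ be the spectral projector onto the real eigenvalues, and let $P'=I-P$. Both are real operators.

*Non-real eigenvalues.* Take $m=\lceil\gamma^{-1}\log(2Q/\eta)\rceil$. Then $\|P'G^m\|\le Qe^{-\gamma m}\le\eta/2$. By (5), every $P'v_j$ is within $\eta M/2$ of the span of the vectors $P'v_i$ with $i\le\min(m,N)$ and $P'G^ib$ with $i<m$.

*Real eigenvalues.* Let $W_i$ be a sum of $i$ independent uniform signs, and let $\mathsf T_l$ be the Chebyshev polynomials. The identity $\cos^i\vartheta=\mathbb E\cos(W_i\vartheta)$ gives $x^i=\mathbb E\,\mathsf T_{|W_i|}(x)$. Discarding the event $|W_i|>q$ leaves a polynomial $p_i$ of degree at most $q$. By Hoeffding's inequality,

$$\max_{x\in[-1,1]}|x^i-p_i(x)|\le2e^{-q^2/(2N)}\qquad(0\le i\le N).$$

Apply $P$ to (5), with $j-1$ in place of $m$, and replace each power $G^i$ by $p_i(G)$. There are at most $N$ terms, and in each the power acts on a vector of norm at most $2QM$. The total error is therefore at most $4NQ^2Me^{-q^2/(2N)}$. This is at most $\eta M/2$ for

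$$q=\Big\lceil\sqrt{2N\log(8NQ^2/\eta)}\Big\rceil.$$

The approximant lies in the span of $PG^iv_1$ and $PG^ib$ for $0\le i\le q$.

The sum of the two spans has dimension at most $2m+2q+2$, as required. ∎

*Proof of Theorem A.1.* Fix $k\ge0$ and $N=2^kn$. Choose a regular system whose outputs are within $2^{-k}R/2$ of $y_t$ for $t\le2N$. Its states $v_j=A^jx_0$ satisfy

$$v_{j+1}=(A-LC)v_j+(Cv_j)L.$$

Apply Lemma B.3 with norm bound $\max_{j\le N}\|v_j\|$ and $\eta=2^{-k}R/(2M)$, and call the approximants $\tilde v_j$. The matrix $(CA^i\tilde v_j)_{i,j\le N}$ is entrywise within $2^{-k}R$ of $H_N$. Its rank is $\lesssim\mathsf r(s,N)$, where $s\lesssim2^{k/2}\log_+(QM/R)$.

By (4), the signal is $(n,R)$-compressible for some $n\lesssim\gamma^{-1}\log_+(QM/R)$. Lemma B.2 completes the proof. ∎

### B.3 Nonlinear Case

Assumption 3.1 gives $|h|\le3R$ on $B$. Let $\bar f$ be $f$ followed by projection onto $B$. This is a $1$-Lipschitz self-map of $B$ with the same orbit up to time $T$. We continue the orbit after time $T$ using $\bar f$.

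Let $D=\max_{x\in B}\|f(x)-\bar f(x)\|$. For $x\in S_\epsilon$, the net property gives $\|F_\epsilon(x)-f(x)\|\le\|\bar f(x)-f(x)\|+\epsilon$. Since $F_\epsilon(x)\in B$, the Pythagorean inequality for projections gives

$$\|F_\epsilon(x)-\bar f(x)\|^2\le\|F_\epsilon(x)-f(x)\|^2-\|\bar f(x)-f(x)\|^2\le\epsilon^2+2D\epsilon=:\omega_\epsilon^2 .$$

Note that $\epsilon\le\omega_\epsilon\to0$, and that $\omega_\epsilon=\epsilon$ if $f(B)\subset B$. By induction,

$$\|F_\epsilon^j(x)-\bar f^j(p)\|\le\|x-p\|+j\omega_\epsilon\qquad(x\in S_\epsilon,\ p\in B).\tag{6}$$

**Lemma B.4.** *Let $\alpha\in(0,1]$ and $N\ge1$. Suppose $\omega_\epsilon\le\alpha R/(3N)$ and $Q_\star(\epsilon,\Sigma_\gamma)\le Q$. For any points $p_i\in B$, the matrix $(h(\bar f^j(p_i)))_{i,\,1\le j\le N}$ is entrywise within $3\alpha R$ of a matrix of rank*

$$\lesssim\mathsf r\big(\log Q+d\log_+(1/\alpha),\,N\big).$$

*Proof.* Let $\delta=\alpha R$, so that $\epsilon\le\delta/3$. For $p\in B$, let $\psi_p(v)$ be the average of $v$ over the net points within distance $\delta$ of $p$.

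The ball of radius $\delta/3$ centered at $(1-\alpha/3)p$ lies in $B$ and within distance $2\delta/3$ of $p$. It is therefore covered by the $\epsilon$-balls around those net points. Comparing volumes, there are at least $(\delta/(3\epsilon))^d$ such points. They make up at least a fraction $(\alpha/9)^d$ of $S_\epsilon$. By Cauchy–Schwarz,

$$|\psi_p(v)|\le(9/\alpha)^{d/2}\|v\|_{L^2(S_\epsilon)}.\tag{7}$$

Let $v_j=h\circ F_\epsilon^j$, so that $\|v_j\|\le3R$. Choose $G$ in Definition 3.2 with $\kappa_{\rm diag}(G)\le2Q$. Then $v_{j+1}=Gv_j+\ell(v_j)h$. Apply Lemma B.3 with $\eta=(\alpha/3)(\alpha/9)^{d/2}$. It gives approximants $\tilde v_j$ in a subspace of the claimed dimension.

The matrix $(\psi_{p_i}(\tilde v_j))$ has rank at most that dimension. By (7) and (6),

$$|\psi_{p_i}(\tilde v_j)-h(\bar f^j(p_i))|\le\alpha R+\delta+N\omega_\epsilon\le3\alpha R.\qquad∎$$

*Proof of Theorem 4.1.* The second part of Lemma B.2 bounds the loss by $8TR^2+8\|\xi\|^2$. So assume $Q_\star<\infty$.

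Fix $k\ge0$ and $N=2^kn$. There are arbitrarily small $\epsilon$ with $Q_\star(\epsilon,\Sigma_\gamma)\le2Q_\star$. Apply Lemma B.4 with $p_i=x_i$ and $\alpha=2^{-k}$. It shows that $H_N$ is entrywise within $2^{-k}\cdot3R$ of a matrix of rank $\lesssim\mathsf r(s,N)$, where

$$s=\log(2Q_\star)+d\log_+(2^k)\lesssim2^{k/2}(d+\log Q_\star).$$

By (4), the signal is $(n,3R)$-compressible for some $n\lesssim(d+\log Q_\star)/\gamma$. Lemma B.2 gives the bound. For the last assertion, use $(\hat y_t-y_t)^2\le2(\hat y_t-o_t)^2+2\xi_t^2$. ∎

*Proof of Theorem 4.6.* Repeat the argument with $\epsilon=4^{-k}R/(3n)$, which equals $\alpha R/(3N)$. Now $s\lesssim2^{k/2}(d+\Lambda n^{1/4})$. The hypotheses of (4) then hold for all $k$, for some $n\lesssim d/\gamma+(\Lambda/\gamma)^{4/3}$. ∎

## C Proof of Lemma B.2

Let $O_t$ be the $t\times t$ lower triangular Toeplitz matrix with first column $(o_1,\dots,o_t)$. Substituting $a=(1,-\theta_1,\dots,-\theta_{t-1})$ in (3) gives

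$$J_t:=\lambda+\mathcal L_t(\lambda)=\min_{a\in\mathbb R^t,\ a_1=1}\big\{\lambda\|a\|^2+\|O_ta\|^2\big\}.\tag{8}$$

### C.1 The Online Loss

**Lemma C.1.** *Fix $\lambda>0$. Let $e$ be the error in predicting $o_{t+1}$ with the filter that attains $\mathcal L_t(\lambda)$. Then*

$$e^2=\Big(1+\frac{\mathcal L_t(\lambda)}\lambda\Big)\big(\mathcal L_{t+1}(\lambda)-\mathcal L_t(\lambda)\big).$$

*The filter and the objective can be updated in $O(t)$ operations.*

*Proof.* For $t=0$ both sides equal $o_1^2$. Let $t\ge1$. A vector $a$ with $a_1=1$ solves (8), with value $J$, exactly when

$$\lambda a+O_t^\top b=J\mathbf e_1,\qquad b=O_ta.$$

Let $a^\sharp$ denote $a$ in reverse order. Reversal conjugates a Toeplitz matrix to its transpose, so $\lambda a^\sharp+O_tb^\sharp=J\mathbf e_t$. Also $O_{t+1}(a,0)=(b,e)$, and hence $O_{t+1}^\top(0,a^\sharp)=(e,b^\sharp)$. Define

$$a'=(a,0)-\frac eJ(0,b^\sharp),\qquad b'=(b,0)+\frac{\lambda e}J(0,a^\sharp).$$

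We have $O_{t+1}(0,v)=(0,O_tv)$ and $O_{t+1}^\top(v,0)=(O_t^\top v,0)$ for all $v$. It follows that

$$a'_1=1,\qquad O_{t+1}a'=b',\qquad\lambda a'+O_{t+1}^\top b'=\Big(J+\frac{\lambda e^2}J\Big)\mathbf e_1 .$$

So $a'$ is the next minimizer, and $J_{t+1}=J_t+\lambda e^2/J_t$. ∎

**Lemma C.2.** *If $\mu>0$ and $\mathcal L_T(\mu)\le\mu$, then Algorithm 1 has loss at most $4\mu$ in the first $T$ rounds.*

*Proof.* We may assume $t_0\le T$. Let $\lambda_t$ be the value used in round $t$. For $t\le t_0$ set $\lambda_t=o_{t_0}^2$. This is consistent with the algorithm, because every filter predicts $0$ in those rounds. The $\lambda_t$ are nondecreasing, and $\mathcal L_{t-1}(\lambda_t)\le\lambda_t$.

The initial value satisfies $o_{t_0}^2\le\mathcal L_T(\mu)\le\mu$. The ratio $\mathcal L_t(\lambda)/\lambda$ is nondecreasing in $t$ and nonincreasing in $\lambda$. So no value $\lambda\ge\mu$ is doubled up to round $T+1$, and $\lambda_{T+1}\le2\mu$.

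Finally, $\mathcal L_t(\lambda)$ is nondecreasing in $\lambda$. By Lemma C.1,

$$\sum_{t=1}^T(\hat y_t-o_t)^2\le2\sum_{t=1}^T\big(\mathcal L_t(\lambda_{t+1})-\mathcal L_{t-1}(\lambda_t)\big)=2\mathcal L_T(\lambda_{T+1})\le2\lambda_{T+1}\le4\mu.\qquad∎$$

The filter $\theta=0$ shows that $\mu=\sum_{t\le T}o_t^2$ is admissible whenever it is positive. This proves the second part of Lemma B.2.

### C.2 The Determinant

For a matrix $X$ with singular values $\sigma_i(X)$, put

$$\Phi(X)=\log\det(I+X^\top X/\lambda),\qquad\Psi(X)=\sum_i\log\big(1+\sigma_i(X)/\sqrt\lambda\big).$$

Suppose $X$ has rank at most $r$. Combining Hölder's inequality with $\log(1+x)\le\min(x,5x^{1/5})$ gives

$$\Psi(X)\le\sqrt r\,\frac{\|X\|_F}{\sqrt\lambda},\qquad\Psi(X)\le5r^{9/10}\Big(\frac{\|X\|_F}{\sqrt\lambda}\Big)^{1/5}.\tag{9}$$

**Lemma C.3.** *For matrices of the same size, $\Phi(X+Z)\le\Phi(X)+2\Psi(Z)$.*

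*Proof.* By scaling, take $\lambda=1$. The columns of $\binom IX$ span a parallelepiped of volume $e^{\Phi(X)/2}$, and

$$\binom I{X+Z}=\begin{pmatrix}I&0\\Z&I\end{pmatrix}\binom IX .$$

By the singular value decomposition of $Z$, the square matrix is orthogonally equivalent to a direct sum of an identity and the blocks $\left(\begin{smallmatrix}1&0\\\sigma_i(Z)&1\end{smallmatrix}\right)$. Each block has determinant $1$ and norm at most $1+\sigma_i(Z)$. So the product of the singular values exceeding $1$ is at most $e^{\Psi(Z)}$. This product bounds the expansion of volumes of every dimension. ∎

*Proof of Lemma B.2.* Set $\xi_t=0$ for $t>T$, which does not affect the first $T$ rounds. Let $\lambda=\tau^2(nM^2+\|\xi\|^2)$, where $\tau$ is an absolute constant to be chosen. By Lemma C.2, it suffices to show $\mathcal L_T(\lambda)\le\lambda$.

Deleting the first column of $O_t$ leaves $O_{t-1}$ below a zero row. The minimum in (8) is a Schur complement, so

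$$\log\big(1+\mathcal L_t(\lambda)/\lambda\big)=\Phi(O_t)-\Phi(O_{t-1}),$$

with $\Phi(O_0)=0$. The left side is nonnegative and nondecreasing in $t$. Therefore

$$\log\big(1+\mathcal L_T(\lambda)/\lambda\big)\le\liminf_{N\to\infty}\frac{\Phi(O_N)}N.\tag{10}$$

Let $Y_N$ be the triangular Toeplitz matrix of the noiseless signal. Then $\|O_N-Y_N\|_F\le\sqrt N\|\xi\|$ and $\Phi(Y_n)\le\|Y_n\|_F^2/\lambda$. By Lemma C.3 and (9),

$$\frac{\Phi(O_N)}N\le\frac{\Phi(Y_N)}N+\frac2\tau,\qquad\frac{\Phi(Y_n)}n\le\frac1{\tau^2}.\tag{11}$$

Now let $N=2^kn$. We have

$$Y_{2N}=\begin{pmatrix}Y_N&0\\H&Y_N\end{pmatrix},$$

where $H$ is $H_N$ with its columns reversed. Project the columns of $H$ orthogonally onto the column space of the approximant in Definition B.1. This writes $H=H'+H''$, where

$$\operatorname{rank}H'\le2^{3k/4}n,\qquad\|H'\|_F\le NM,\qquad\|H''\|_F\le2^{-k}NM.$$

Apply the second bound of (9) to $H'$ and the first to $H''$:

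$$\Psi(H')\le5\tau^{-1/5}2^{-k/8}N,\qquad\Psi(H'')\le\tau^{-1}2^{-k/2}N.$$

Starting from $\operatorname{diag}(Y_N,Y_N)$, two applications of Lemma C.3 give

$$\frac{\Phi(Y_{2N})}{2N}\le\frac{\Phi(Y_N)}N+5\tau^{-1/5}2^{-k/8}+\tau^{-1}2^{-k/2}.$$

Sum over $k$ and use (10) and (11):

$$\log\big(1+\mathcal L_T(\lambda)/\lambda\big)\le\frac1{\tau^2}+\frac2\tau+\sum_{k\ge0}\big(5\tau^{-1/5}2^{-k/8}+\tau^{-1}2^{-k/2}\big).$$

For a large enough absolute constant $\tau$, the right side is at most $\log2$. ∎

## D State Disturbances

*Proof of Theorem 4.7.* Let $W=\sum_{t<T}\|w_t\|^2$, and let $m=\lceil K_1m_\star\rceil$ for a large absolute constant $K_1$. If $m>T$, the second part of Lemma B.2 suffices. So assume $m\le T$.

Continue the orbit after time $T$ using $\bar f$, with no noise or disturbances. Since $x_{t+1}\in B$, we have $\|x_{t+1}-\bar f(x_t)\|\le\|w_t\|$. Hence, for $i\ge0$ and $1\le j\le m$,

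$$|y_{i+j}-h(\bar f^j(x_i))|^2\le m\sum_{l=i}^{i+m-1}\|w_l\|^2.\tag{12}$$

Let $X=(o_{i+j})$, with rows $1-m\le i\le T-1$ and columns $1\le j\le m$. The $j$-th pivot in Gaussian elimination of $I+X^\top X/\lambda$ equals

$$\min\big\{\|a\|^2+\|Xa\|^2/\lambda:\ a_j=1,\ a_l=0\text{ for }l>j\big\}.$$

As $i$ varies, $i+j$ takes every value in $\{1,\dots,T\}$. So each pivot is at least $1+\mathcal L_T(\lambda)/\lambda$, and

$$m\log\big(1+\mathcal L_T(\lambda)/\lambda\big)\le\Phi(X).\tag{13}$$

Apply Lemma B.4 to the points $x_0,\dots,x_{T-1}$, with $N=m$ and $\alpha=T^{-1/2}$. Pad the approximant with zero rows for $i<0$, and call the result $X'$. Its entries are at most $6R$ in absolute value. Its rank $r$ satisfies

$$r\log(1+T)\lesssim m_\star+\sqrt{m\,m_\star},$$

so $r\log(1+T)\le m/4$ once $K_1$ is large.

The padded rows and the approximation error contribute $\lesssim m^2R^2$ to $\|X-X'\|_F^2$. By (12), the disturbances contribute $\lesssim m^3W$. The noise contributes $\lesssim m\|\xi\|^2$. Take $\lambda=\tau^2(mR^2+m^2W+\|\xi\|^2)$ for a large absolute constant $\tau\ge6$. Then $\|X'\|_F^2\le T\lambda$, and Lemma C.3 and (9) give

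$$\Phi(X)\le r\log(1+T)+2\sqrt m\,\frac{\|X-X'\|_F}{\sqrt\lambda}\le\frac m2 .$$

By (13), $\mathcal L_T(\lambda)\le\lambda$. Lemma C.2 completes the proof. ∎

## E Lower Bounds

For $d\ge2$, equidistributed nets exist even under the original cardinality bound. Lift a maximal $1$-separated subset of $\mathbb R^d/(4\mathbb Z)^d$ to $\mathbb R^d$ and scale it by $\epsilon$. Keep the points within $\epsilon$ of $B$ and project them onto $B$. Periodicity gives equidistribution. Balls of radius $\epsilon/2$ around the unprojected points form a packing of density less than $1$, so $|S_\epsilon|\le(2R/\epsilon)^d$ for small $\epsilon$.

*Proof of Theorem 4.4.* By scaling, take $R=1$. Put

$$n=\left\lfloor\frac{d/512+\log(Q/2)}{2\gamma}\right\rfloor,\quad r=1-\gamma,\quad\beta=\max\{r,e^{-d/(512n)}\},\quad\Delta=\frac1{nd},\quad k=\left\lfloor\frac{d-3}2\right\rfloor .$$

The hypothesis gives $d\ge K$ and $\log n\le\log d+d/K$. For large $K$, it follows that

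$$n\ge8,\qquad n\gtrsim\frac{d+\log Q}\gamma,\qquad ne^{-k/8}<1,\qquad200n^2d^2\le e^{d/512}.\tag{14}$$

**A separated orbit.** Let $U$ rotate $k$ orthogonal planes of $\mathbb R^{d-3}$ by independent uniform angles $\vartheta_l$, fixing any remaining coordinate. Let $z_0$ have norm $1/2$, with its squared norm split equally among the planes. For $z_t=U^tz_0$,

$$\|z_t-z_{t'}\|^2=\frac12\Big(1-\frac1k\sum_{l=1}^k\cos((t-t')\vartheta_l)\Big).$$

For each nonzero value of $t-t'$, Hoeffding's inequality shows that the average exceeds $1/2$ with probability at most $e^{-k/8}$. By (14), we can fix $U$ so that $z_1,\dots,z_n$ are pairwise at distance at least $1/2$.

**The system.** Write $x=(p,a,q,z)\in\mathbb R^3\times\mathbb R^{d-3}$, and define

$$f(x)=\big(g(p),\ \beta a,\ (q-1/n)_+,\ Uz\big),\qquad g(p)=\min\{(p-\Delta)_+,(n-1)\Delta\}.$$

Each block is $1$-Lipschitz and fixes $0$. So $f$ is $1$-Lipschitz and $f(B)\subset B$.

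Let $\chi(p)=(\Delta/4-|p-\Delta/2|)_+$. For signs $\sigma\in\{\pm1\}^n$, put

$$h_1(x)=a\chi(p),\qquad h_2(x)=\sum_{t=1}^n\sigma_t\min\big\{(\tfrac14-\|z-z_t\|)_+,\ (q-\tfrac18)_+\big\},\qquad h=\frac{h_1+h_2}3 .$$

The function $h_1$ is $2$-Lipschitz on $B$. The summands of $h_2$ are $1$-Lipschitz and are nonzero on disjoint open sets, so $h_2$ is $1$-Lipschitz. Thus $h$ is $1$-Lipschitz and bounded by $1$ on $B$. Composing with the projection onto $B$ extends it to $\mathbb R^d$ if desired.

**The loss.** Start from $x_0=(0,0,\tfrac12,z_0)$. For $1\le t\le n/4$ we have $x_t=(0,0,\tfrac12-\tfrac tn,z_t)$. Hence $y_t=c_t\sigma_t$, where $c_t\ge1/24$ does not depend on $\sigma$.

Choose $\sigma$ uniformly, and let $\xi_t=\pm\sqrt{E/T}$ with independent uniform signs. Given the past, $o_t$ has variance at least $E/T$, and at least $E/T+1/576$ when $t\le n/4$. Every learner therefore has expected loss at least

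$$\frac{\min\{T,\lfloor n/4\rfloor\}}{576}+E.$$

Some choice of the signs forces at least this much. It remains to bound the observer complexity for every $\sigma$.

**Near-orthogonality.** We work in $L^2$ of the uniform probability measure on $B$. By induction,

$$g^j(p)=\min\{(p-j\Delta)_+,(n-j)\Delta\}\qquad(1\le j\le n).$$

It follows that

$$\beta^{-j}h_1\circ f^j=a\,\chi(p-j\Delta)\qquad(0\le j<n).$$

These functions have disjoint supports, all contained in $\{0\le p\le1/d\}$.

The coordinate $p$ has density $\zeta(1-p^2)^{(d-1)/2}$ for some $\zeta\ge1/2$, and $\mathbb E[a^2\mid p]=(1-p^2)/(d+1)$. Also $\int\chi^2=\Delta^3/96$, and $(1-p^2)^{(d+1)/2}\ge1/2$ on $[0,1/d]$. So the norms of these functions lie in $[\nu/\sqrt2,\nu]$, where

$$\nu^2=\frac{\zeta\Delta^3}{96(d+1)}\ge\frac1{384n^3d^4}.$$

Each $h_2\circ f^j$ is bounded by $1$ and vanishes outside the cap $\{q>1/8\}$. This cap lies in a ball of radius $\sqrt{63/64}$, so its measure is at most $e^{-d/128}$. Since $\beta^{-n}\le e^{d/512}$, (14) gives

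$$\|\beta^{-j}h_2\circ f^j\|\le e^{-d/512}\le\frac\nu{10\sqrt n}\qquad(0\le j<n).$$

Consider the linear map from $\mathbb R^n$ that sends the standard basis to the functions $3\beta^{-j}h\circ f^j$, $0\le j<n$. By the last two estimates, its singular values lie in $[0.6\nu,1.1\nu]$. Its condition number is therefore less than $2$.

**The observer.** Let $v_j=h\circ F_\epsilon^j$. By (6), $|v_j-h\circ f^j|\le j\epsilon$ on $S_\epsilon$. By equidistribution, the Gram matrix of $(\beta^{-j}v_j)_{j<n}$ converges to that of $(\beta^{-j}h\circ f^j)_{j<n}$. So for small $\epsilon$, these vectors are linearly independent, with condition number less than $2$.

Every point of $f^n(B)$ has $p=q=0$. If $n\epsilon\le\Delta/4$, then (6) shows that $v_n=0$ identically. Hence $v_0,\dots,v_{n-1}$ is a basis of $V_\epsilon$.

Define $\ell(v_{n-1})=-r^n$, and $\ell(v_j)=0$ for $j<n-1$. In the basis $(r^{-j}v_j)_{j<n}$, the operator $G$ of Definition 3.2 is $r$ times a cyclic permutation matrix. Its spectrum lies in $\mathbb D_{1-\gamma}$. A permutation matrix is unitarily diagonalizable, so $\kappa_{\rm diag}(G)$ is at most the condition number of this basis. Using $r^{-1}\le e^{2\gamma}$ and the definition of $n$,

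$$\kappa_{\rm diag}(G)\le2(\beta/r)^n\le2\max\{1,e^{2\gamma n-d/512}\}\le Q .$$

This holds for every $\sigma$ and all sufficiently small $\epsilon$, which proves the theorem. ∎
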